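# The Price of a Single Loss Function: Estimation and Control in Offline Contextual MDPs without Pairwise Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharyya, Chakrabarty and Banerjee (2026) estimate the transition kernel of a contextual MDP by pairwise tests and plug the estimate into a cost. We determine what is lost when the tests are replaced by the minimization of one additive loss, which may be designed freely for the model.

Suppose that one of $N$ candidate kernels is within $\varepsilon$ of the truth in squared Hellinger distance. Tests then have risk of order $\varepsilon$. The best loss has risk of order $\varepsilon\min\{N,\log(N/\varepsilon)\}$ when the design is unknown, and of order $\varepsilon\log N/\log\log N$ when the design law is known.

For control the price is polynomial. Under total variation misspecification $\varepsilon$ and uniform overlap, tests give regret of order $\varepsilon$. The best loss gives $\min\{N\varepsilon,\sqrt\varepsilon\}$, even if it is tailored to the cost. All three rates are sharp up to universal constants.

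## 1 Introduction

Most model-based offline methods fit a kernel by minimizing a sum of per-transition losses. Bhattacharyya, Chakrabarty and Banerjee (2026), henceforth BCB, use a $T$-estimator instead. Its criterion is a supremum over competitors, and it satisfies a Hellinger oracle inequality without stationarity. They describe it as a minimum-contrast estimator, name its computation as the main obstacle, and know of no other method with its guarantees.

**Goal.** A contrast in the usual sense is a sum over observations, with no supremum. We ask whether some contrast can match pairwise tests, and how the answer depends on knowing how the log was collected.

**Our Approach.** We allow every loss function, including nonconvex ones that depend on the whole model. The obstruction is a *balanced family* of perturbed laws, on which the advantage of the correct candidate averages to zero for every loss. We construct such families and prove that they are extremal.

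**Intuition.** Pairwise tests can disagree around a cycle of candidates. Differences of losses must sum to zero around it. A rare corruption on one edge can therefore cancel the evidence on many other edges.

**From estimation to control.** A loss built for one cost might seem to escape this, since it need not estimate the whole kernel. Unknown logging propensities prevent that. They can balance a cycle along which the best control alternates.

There are two main difficulties.

1. The lower bounds must defeat losses chosen after the model is known.
2. Under a known design, the usual comparison of likelihood with Hellinger distance costs $\log N$, which is too much.

**Contributions.** The following orders hold for the sample sizes stated in the theorems, with all entries capped at 1. The bold references mark our results.

| | Pairwise tests | Best loss, known design | Best loss, arbitrary log |
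|---|---|---|---|
| Hellinger risk | $\varepsilon$ | $\varepsilon\log N/\log\log N$ (**Theorem 2**) | $\varepsilon\min\{N,\log(N/\varepsilon)\}$ (**Theorem 1**) |
| Control regret | $\varepsilon$ | $\varepsilon$ | $\min\{N\varepsilon,\sqrt\varepsilon\}$ (**Theorem 3**) |

In the first row, $\varepsilon$ is measured in squared Hellinger distance. In the second, it is measured in total variation.

*Note for Practitioners:* When $N\ge\varepsilon^{-1/2}$ and propensities are unknown, no decision-aware loss improves the worst-case regret rate of least squares on the observed costs.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat estimation and control. Full proofs are in the appendices.

## 2 Background and Related Research

The theory of minimum-contrast estimation is developed in Birgé and Massart (1998). Failures of maximum likelihood motivated $T$-estimators and $\rho$-estimators (Birgé, 2006; Baraud, 2011; Baraud, Birgé and Sart, 2017). Sart (2014), Banerjee, Rao and Honnappa (2025) and BCB apply tests to transition kernels. Compton and Li (2026) obtain Hellinger guarantees from minimum-distance estimators, which also involve a supremum.

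The closest work on estimation is Rohatgi et al. (2025). They bound the Hellinger approximation factor of the logarithmic loss and a smoothed version of it. They also prove that token-wise objectives lose a factor of the horizon in sequence-level distance. Our obstruction needs no horizon, and the loss sees the entire observation.

In policy learning, regression is known to lose a square root that importance weighting avoids (Beygelzimer and Langford, 2009). Chen et al. (2021) prove lower bounds for convex losses under contamination. Amortila, Cao and Krishnamurthy (2024) show that least squares amplifies misspecification under covariate shift, while a pairwise procedure does not. These lower bounds concern particular losses or convex ones, whereas Theorem 3 covers every loss.

We borrow several ideas:

- Balance is the dual obstruction familiar from cyclic monotonicity (Rochet, 1987).
- Our explicit losses use the integral form of proper scoring rules (Savage, 1971).
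- Entropy increments were used to control harmonic functions by Benjamini et al. (2015).

**Open question.** What are the best Hellinger risk and plug-in regret attainable by minimizing one additive loss, with and without knowledge of the design?

## 3 Problem Formulation

Write $Z_t=(X_t,a_t,G_t)\in\mathcal Z$ for the state, control and context, and $Y_t\in\mathcal Y$ for the next state. A *log with kernel $s$* is a sequence $(Z_t,Y_t)_{t\le n}$ in which $Y_t$ has law $s(Z_t,\cdot)$ given $Z_t$ and the past. The $Z_t$ are otherwise arbitrary, so single trajectories and restarts are both allowed.

The spaces are finite but of unrestricted size. The constants $C$, and those in $O(\cdot)$, $\gtrsim$ and $\asymp$, are universal. Throughout, $N\ge16$ and $0<\varepsilon\le1/16$.

### 3.1 Definitions

Let $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The empirical Hellinger loss is
$$\mathcal H^2(f,f')=\frac1n\sum_{t=1}^n h^2\big(f(Z_t,\cdot),f'(Z_t,\cdot)\big).$$
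A *model* $\mathcal S$ is a set of at most $N$ kernels.

**Definition 1.** A *contrast* is a family of functions $\gamma_f:\mathcal Z\times\mathcal Y\to\mathbb R$, for $f\in\mathcal S$. Its estimator $\hat s$ is any minimizer of $\sum_t\gamma_f(Z_t,Y_t)$. Guarantees must hold for every choice of minimizer.

The contrast may depend on $\mathcal S$, $n$ and $\varepsilon$. It absorbs any deterministic penalty. Define
$$R^{\rm arb}=\sup_{\mathcal S}\ \inf_\gamma\ \sup\Big\{\mathbb E\mathcal H^2(s,\hat s):\text{ logs with }\min_{f\in\mathcal S}\mathbb E\mathcal H^2(s,f)\le\varepsilon\Big\}.$$
Define $R^{\rm known}$ likewise for i.i.d. transitions with $Z_t\sim\nu$. There the outer supremum is over $(\mathcal S,\nu)$, and $\gamma$ may depend on $\nu$. This case includes ordinary density estimation.

For comparison, the $T$-estimator has risk $O(\varepsilon+\log N/n)$ on every such log (BCB, Theorem 1). Our proofs do not use this fact.

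## 4 Theoretical Results

### 4.1 Oracle Risk Bound for Arbitrary Logs

Fix $\eta\in(0,1]$ and let $\bar f$ be the average of the candidates. Put
$$E(z,y)=[\eta\bar f(z,y),\infty)\cap\bigcup_{f\in\mathcal S}\big[f(z,y)/4,\ f(z,y)\big]$$
and
$$\gamma_f(z,y)=-\int_0^{f(z,y)}\mathbf 1_{E(z,y)}(u)\frac{du}u+\sum_{y'}\int_0^{f(z,y')}\mathbf 1_{E(z,y')}(u)\,du.\tag{1}$$
This is a logarithmic score that skips the scales at which no candidate lies.

**Theorem 1.** *For every log, the contrast (1) satisfies*
$$\mathbb E\mathcal H^2(s,\hat s)\le C\Big[\min\{N,\log(N/\eta)\}\min_{f\in\mathcal S}\mathbb E\mathcal H^2(s,f)+\eta+\frac{\log N}n\Big].\tag{2}$$
*If $n\varepsilon\ge\log(N/\varepsilon)$, then*
$$R^{\rm arb}\asymp\min\{1,\ N\varepsilon,\ \varepsilon\log(N/\varepsilon)\}.$$
*The lower bound already holds for i.i.d. transitions with unknown design law.*

Taking $\eta=1/n$ gives an oracle inequality with leading factor $\min\{N,\log(nN)\}$, without knowledge of $\varepsilon$. Taking $\varepsilon=n^{-1/2}$ in the lower bound shows that this factor is optimal whenever $n\ge256$ and $\log(nN)\le\sqrt n$.

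### 4.2 Examples

**Definition 2.** A *balanced family* consists of directed edges $i\to j$ with $i\ne j$, weights $w_{ij}>0$, and laws $p_{ij}$ such that
$$\sum_jw_{ij}p_{ij}=\sum_jw_{ji}p_{ji}\qquad\text{for every }i.$$
Equivalently, draw $(I,J)$ proportionally to $w$ and then draw $O\sim p_{IJ}$. Balance says that $(I,O)$ and $(J,O)$ have the same law.

In the next two examples, vertex $i$ carries a reference law $q_i$. Unless stated otherwise, $p_{ij}=q_i$.

**Example 1 (Ladder).** The vertices are $0,\dots,m,\infty$, with $q_k=\mathrm{Ber}(2^{-k})$ and $q_\infty=\mathrm{Ber}(0)$.

- For $k<m$, the edges $k\to k+1$ and $\infty\to k+1$ each have weight $2^k$.
- The edge $m\to0$ has weight $1$ and law $q_0$.
- The edge $m\to\infty$ has weight $2^m-1$ and law $q_\infty$.

Each finite vertex $k$ sends and receives weight $2^k$, with mass $1$ on the outcome $1$. Vertex $\infty$ sends and receives weight $2^m-1$, all on the outcome $0$. The family is therefore balanced.

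**Example 2 (Dyadic cuts).** The vertices are the binary words of length at most $m$. The law $q_x$ is uniform on the extensions of $x$ in $\{0,1\}^m$.

- A word of length $k\ge1$ has an edge of weight $2^{-k}$ to its parent.
- The empty word has an edge of weight $2^{-m}$ and law $\delta_x$ to each leaf $x$.

The family is balanced because each internal $q_x$ is the average of its children. Distinct vertices satisfy $h^2\ge1-2^{-1/2}>1/4$.

### 4.3 Optimal Risk under a Known Design

Both examples concentrate their corruption on rare edges. An unknown design lets us average this corruption over contexts. Under a known design, every edge must be nearly uncorrupted, and the answer changes.

**Theorem 2.** *If $n\varepsilon\ge\log(N/\varepsilon)$, then*
$$R^{\rm known}\asymp\min\Big\{1,\ \varepsilon\frac{\log N}{\log\log N}\Big\}.$$

*Proof sketch.* **Step I.** By separation, a good contrast exists unless some nearly uncorrupted balanced family has only long edges.

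**Step II.** The edges define a Markov chain on at most $N$ states. Its loss of information, summed over dyadic time scales, is at most $\log N$. We average over about $\log\log N$ scales to build a barrier for the log-likelihood. Clipping near this barrier bounds the mean edge length.

**Step III.** For the lower bound, a martingale with small Hellinger steps builds an atom in one coordinate. Its moves are recorded by gradually erasing an atom in a second coordinate. The two coordinates then exchange roles.

## 5 Optimal Control Determination

Suppose there are two controls and a known cost $L:\mathcal Z\times\mathcal Y\to[0,1]$. Put $V_t=(X_t,G_t)$ and $c_f(z)=\sum_yL(z,y)f(z,y)$. Let $\pi_f(v)$ minimize $c_f(v,\cdot)$. The plug-in regret is
$$\mathrm{Reg}(f)=\frac1n\sum_t\Big[c_s(V_t,\pi_f(V_t))-\min_ac_s(V_t,a)\Big].$$
This is the analogue of BCB's empirical cost gap in which the control may also use the state.

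A log is *admissible* if it satisfies two conditions:

- Each control has probability at least $1/4$ given $V_t$ and the past.
- Some $f\in\mathcal S$ has $\mathbb E\frac1n\sum_t\mathrm{TV}\big(s(Z_t,\cdot),f(Z_t,\cdot)\big)\le\varepsilon$.

**Theorem 3.** *If $n\ge\varepsilon^{-2}\log N$, then*
$$\sup_{\mathcal S,L}\ \inf_\gamma\ \sup_{\text{admissible logs}}\mathbb E\,\mathrm{Reg}(\hat s)\asymp\min\{N\varepsilon,\sqrt\varepsilon\}.$$
*The lower bound uses i.i.d. transitions, two next states and $L(z,y)=y$.*

*Regret $O(\varepsilon)$ is attained by a pairwise procedure on every admissible log. It is also attained by a contrast when the logging propensities are a known function $e(a\mid v)$.*

The last two assertions follow from standard arguments and are included for comparison.

*Proof sketch.* **Step I.** Arrange pairs of expected costs along a path. Both costs increase along the path, but the cheaper control alternates.

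**Step II.** On each edge, log each control with probability inversely proportional to its cost increment. This balances every interior vertex.

**Step III.** Close a path of length $M$ by a corrupted edge of probability $O(M^{-2})$. A wrong control costs order $1/M$.

## 6 Conclusions

No additive loss reproduces the guarantees of pairwise testing. In Hellinger risk the gap is logarithmic, and knowing the design law reduces it. In control, not knowing the propensities can turn regret $\varepsilon$ into $\sqrt\varepsilon$. In both problems, arbitrary non-stationary logs cost no more than an unknown i.i.d. design.

**Limitations and future outlooks.** The results are worst-case over models and concern a loss fixed before the data are seen. They do not cover multistage methods, such as estimating propensities first. The optimal contrast in Theorem 2 comes from a separation argument and uses $\varepsilon$. We have not shown that its rate is attainable without knowing $\varepsilon$.

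## A Proofs

The next three results are proved in Appendix B.

**Lemma 1.** *Let $n\varepsilon\ge\log(N/\varepsilon)$. Consider a balanced family on $\mathcal Z\times\mathcal Y$ whose vertices index a model $\{f_i\}$. Let $\nu_{ij}$ be the design marginal of $p_{ij}$. Suppose that on every edge*
$$h^2(p_{ij},\nu_{ij}\otimes f_i)\le\varepsilon/2,\qquad h^2(\nu_{ij}\otimes f_i,\nu_{ij}\otimes f_l)\ge d\quad\text{for all }l\ne i.$$
*Then $R^{\rm arb}\ge d/224$, using only i.i.d. logs. If $\mathcal Z$ is a single point, then also $R^{\rm known}\ge d/224$.*

**Lemma 2.** *Let $(K,K',O)$ be balanced with vertex set $[M]$. Let $\sigma$ be an independent uniform element of a 3-transitive permutation group on $[M]$. Put $I=\sigma^{-1}(K)$ and $J=\sigma^{-1}(K')$.*

*Then $(I,J,(\sigma,O))$ is balanced, and $(I,J)$ is independent of $(K,K',O)$. Given these five variables, $\sigma(l)$ is uniform on $[M]\setminus\{K,K'\}$ for each $l\notin\{I,J\}$.*

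**Proposition 3.** *Suppose a balanced family has at most $N$ vertices, and laws $f_i$ satisfy $h^2(p_{ij},f_i)\le\delta$ on every edge. Then*
$$\mathbb Eh^2(f_I,f_J)\le C\delta\,\frac{\log N}{\log\log N}.$$

*Diluting by $\theta\in(0,1]$* means replacing each law $p$ by $(1-\theta)\delta_*+\theta p$, where $*$ is a new point. This preserves balance and multiplies every $h^2$ by $\theta$.

We also write $\psi(p,u)=p\log(p/u)-p+u$ and use the elementary bounds
$$(\sqrt p-\sqrt u)^2\le\psi(p,u)\le C(1+\log\rho)(\sqrt p-\sqrt u)^2\qquad(p\le\rho u,\ \rho\ge1).\tag{3}$$

### A.1 Proof of Theorem 1

**Upper bound.** Fix $f,g\in\mathcal S$ and suppress the arguments $(z,y)$. Put
$$\alpha=\int_f^g\mathbf 1_E(u)\frac{du}u,\qquad\beta=\int_f^g\mathbf 1_E(u)\,du.$$
Then $\gamma_f-\gamma_g=\alpha-\sum_y\beta$. Since every candidate is at most $N\bar f$, we have $|\alpha|\le B:=\min\{N\log4,\log(N/\eta)\}$.

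The integral $\int_f^u\mathbf 1_E(r)\,dr/r$ lies between $0$ and $\log(u/f)$. Differentiating in the upper limit therefore gives
$$2f(e^{\alpha/2}-1)-\beta\le-\int_{f\wedge g}^{f\vee g}\mathbf 1_E(u)\big|\sqrt{f/u}-1\big|\,du\le-\tfrac14(\sqrt f-\sqrt g)^2+\eta\bar f.\tag{4}$$
The second inequality is immediate if $f\vee g<4\eta\bar f$. Otherwise $E$ contains $[(f\vee g)/4,f\vee g]$. The integral then equals $(\sqrt f-\sqrt g)^2$ if $f\wedge g\ge(f\vee g)/4$, and is at least $(f\vee g)/4$ if not.

Let $s'=s\mathbf 1_{\{s\le4f\}}$ and $\alpha'=\alpha\mathbf 1_{\{s\le4f\}}$. We have $|s'-f|\le3\sqrt f\,|\sqrt s-\sqrt f|$ and $\sqrt f\,|e^{\alpha/2}-1|\le|\sqrt g-\sqrt f|$. Hence
$$2(s'-f)(e^{\alpha/2}-1)\le\tfrac18(\sqrt f-\sqrt g)^2+72(\sqrt s-\sqrt f)^2.$$
Add (4), sum over $y$, and use $\log x\le x-1$. For each $z$ this gives
$$2\log\mathbb E_{Y\sim s}\exp\Big(\tfrac12\big[\alpha'(Y)-\textstyle\sum_y\beta\big]\Big)\le-\tfrac14h^2(f,g)+144h^2(s,f)+\eta.$$
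There is thus one exponential supermartingale for each $g$. Summing them and applying Jensen's inequality yields
$$\mathbb E\max_g\Big\{\frac1n\sum_t\big[\alpha'-\textstyle\sum_y\beta\big](Z_t,Y_t)+\tfrac14\mathcal H^2(f,g)-144\mathcal H^2(s,f)-\eta\Big\}\le\dfrac{2\log N}n.$$

At $g=\hat s$, the sum over $t$ is at least $-B\,\#\{t:s(Z_t,Y_t)>4f(Z_t,Y_t)\}$. Each of these events has conditional probability at most $8h^2(s,f)$. Therefore
$$\tfrac14\mathbb E\mathcal H^2(f,\hat s)\le(144+8B)\,\mathbb E\mathcal H^2(s,f)+\eta+\frac{2\log N}n.$$
The triangle inequality gives (2). Taking $\eta=\varepsilon$ bounds $R^{\rm arb}$.

**Lower bound.** Apply Lemma 2 to either example, using the full symmetric group. The context is $\sigma$, and candidate $l$ is $f_l(\sigma,\cdot)=q_{\sigma(l)}$. On every edge, the corruption in Lemma 1 is then $\mathbb Eh^2(p_{KK'},q_K)$.

In Example 1 the total weight is $w=3\cdot2^m-2$. Note that $h^2(\mathrm{Ber}(0),\mathrm{Ber}(u))\in[u/2,u]$. The corruption is therefore at most $2/w$. For the separation, count only the edges leaving $\infty$:

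- For $l=j$, it is at least $\sum_{k<m}2^k2^{-k-2}/w=m/(4w)$.
- For any other $l\neq i$, we have $\sigma(l)=0$ with probability $1/m$. This gives at least $(2^m-1)/(mw)\ge m/(4w)$.

Take $m=\min\{N-2,\lfloor\log_2(1/\varepsilon)\rfloor\}$ and dilute by $\varepsilon w/4$. Lemma 1 gives $R^{\rm arb}\gtrsim\varepsilon\min\{N,\log(1/\varepsilon)\}$.

In Example 2 the corruption is at most $1/(m+1)$ and the separation is at least $1/4$. Take $m+1=\lfloor\min\{\log_2N,2/\varepsilon\}\rfloor$ and dilute by $\varepsilon(m+1)/2$. This gives $R^{\rm arb}\gtrsim\min\{1,\varepsilon\log N\}$.

The two bounds together prove the claim. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Put $q_i=\nu\otimes f_i$, and let $\mathcal B_i=\{p:h^2(p,q_i)\le4\varepsilon\}$. Each $\mathcal B_i$ is compact and convex. Let $r$ be the bound of Proposition 3 for $\delta=4\varepsilon$. Call $(i,j)$ *far* if $h^2(q_i,q_j)>r$.

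Consider the vectors $(e_j-e_i)\otimes p$, where the $e_i$ are coordinate vectors, $(i,j)$ is far and $p\in\mathcal B_i$. A convex combination equal to zero would be a balanced family with only far edges. Proposition 3 excludes this. Strict separation therefore gives a contrast with
$$\mathbb E_p(\gamma_j-\gamma_i)>0\qquad\text{for all far }(i,j)\text{ and all }p\in\mathcal B_i.$$

Let $p=\nu\otimes s$ satisfy $h^2(p,q_i)\le\varepsilon$, and let $(i,j)$ be far. Any law $q$ with $\mathbb E_q(\gamma_j-\gamma_i)\le0$ lies outside $\mathcal B_i$. It thus has $\mathrm{KL}(q\|p)\ge2h^2(q,p)\ge2\varepsilon$.

The empirical law falls in a closed convex set $A$ with probability at most $\exp(-n\inf_{q\in A}\mathrm{KL}(q\|p))$ (Csiszár, 1984). So some minimizer is far from $i$ with probability at most $Ne^{-2n\varepsilon}\le\varepsilon$.

For each $j$ that is not far from $i$, we have $\mathbb Ee^{n\mathcal H^2(f_i,f_j)}\le e^{2nr}$. The expected maximum of $\mathcal H^2(f_i,f_j)$ over these $j$ is therefore at most $2r+\log N/n$. The triangle inequality finishes the upper bound.

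**Lower bound.** Let $R$ be a large integer. Set
$$m_1=4R^2,\qquad m_2=\lceil8R^2\log R\rceil,\qquad M=R^3,\qquad\Omega=[M]^{m_1}\times[4]^{m_2}.$$
Let $U$ be uniform on $\Omega$, and let $U_B$ be uniform on a subset $B$. Note that $\log|\Omega|=O(R^2\log R)$.

**Step I: building an atom.** Put $\theta_k=k^2/(2R^2)$ and $\mu_{k,x}=(1-\theta_k)U+\theta_k\delta_x$. Start a walk at $k=0$, with two kinds of moves.

- At $k=0$, *draw* a fresh uniform $x\in\Omega$ and set $k=1$.
- At $0<k<R$, *step* to $k\pm1$ with probabilities $(2k\mp1)/(4k)$.

Stop at $k=R$, or when the next move would exceed $m_1$ draws or $m_2$ steps.

The law $\mu_{k,x}$ is a martingale. By data processing from Bernoulli laws, each move changes it by at most $1/(2R^2)$ in $h^2$.

Consider the walk without the two caps. Since $k^2$ is a martingale during steps, each draw leads to $R$ with probability $R^{-2}$. The mean number of draws is thus $R^2$.

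The quantity $k^2\log k^2$ is unchanged by a draw. By (3), it gains $\mathbb E\psi(k'^2,k^2)\ge1$ on average in a step from $k$ to $k'$. The mean number of steps is thus at most $2R^2\log R$.

By Markov's inequality, the capped walk reaches $R$ with probability at least $1/2$. The mean $\theta_*$ of its final $\theta_k$ is therefore at least $1/4$. The last draw $x$ is uniform and independent of the path of $k$, so
$$\mathbb E[\mu_{\rm final}\mid x]=(1-\theta_*)U+\theta_*\delta_x.\tag{5}$$

**Step II: recording the walk.** Choose maps $\phi_x:[M]\to\{0,1\}$, for $x\in\Omega$, such that
$$M/5\le|\{\phi_x=b,\ \phi_{x'}=b'\}|\le3M/10\qquad\text{for all }x\ne x'\text{ and all }b,b'.$$
By Hoeffding's inequality, random maps fail with probability at most $8|\Omega|^2e^{-M/200}$. This is less than 1 for large $R$.

Draw $\omega\sim U$ independently of the walk. Maintain a product set $B\ni\omega$, called the *box*, starting from $B=\{\omega\}$.

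- At the $r$th draw, with value $x$, enlarge the $r$th $[M]$-factor to the level set of $\phi_x$ that contains it. If $r>1$, also enlarge the preceding factor to $[M]$.
- At the $r$th step, enlarge the $r$th $[4]$-factor to its block in a partition. Use $12|34$ for a step up and $13|24$ for a step down.

The box determines the number of draws, the last draw and all the steps. It therefore determines the current law, which we call $\mu_B$, and the boxes form a Markov chain.

Let $\pi_B$ be the probability of visiting $B$, and keep only boxes with $\pi_B>0$. There are at most $(m_1+1)2^{m_2+1}|\Omega|^2=e^{O(R^2\log R)}$ of them. Every box has $U(B)\le2^{-m_2}$.

Two distinct boxes differ in some factor. In that factor, their intersection has at most $3/4$ of the size of the larger set. Hence $\mathrm{TV}(U_B,U_{B'})\ge1/4$.

**Step III: the balanced family.** Put $\rho_B=(1-\theta_*)U+\theta_*U_B$. Define candidates on $\Omega^2$ by
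$$f_{B,0}=\rho_B\otimes\mu_B,\qquad f_{B,1}=\mu_B\otimes\rho_B.$$
The edges are as follows.

- A move $B\to B'$ gives an edge $(B,0)\to(B',0)$ with law $\rho_B\otimes\mu_{B'}$. Its weight is the probability that this move occurs.
- A terminal box $B$ with last draw $x$ gives an edge $(B,0)\to(\{x\},1)$ with law $f_{B,0}$ and weight $\pi_B$.
- Each of these edges has a mirror image, obtained by exchanging the two coordinates and the labels $0$ and $1$.

Every edge law is within $1/(2R^2)$ of its source in $h^2$. By the martingale property, the weighted edge laws leaving $(B,0)$ sum to $\pi_Bf_{B,0}$.

Now consider incoming edges. Given the history of moves and the current box, $\omega$ is uniform on that box. So the previous $U_B$ averages to $U_{B'}$ given the new box $B'$. For a non-singleton $B'$, the edges entering $(B',0)$ therefore sum to $\pi_{B'}f_{B',0}$.

Given the whole walk, the final $U_B$ averages to $U$. By (5), the edges entering $(\{x\},1)$ thus sum to
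$$|\Omega|^{-1}\,U\otimes\rho_{\{x\}}=\pi_{\{x\}}f_{\{x\},1}.$$
By symmetry, the family is balanced.

**Step IV: separation.** Distinct candidates with the same label are at total variation distance at least $\theta_*/4\ge1/16$. To compare $f_{B,0}$ with $f_{B',1}$, there are two cases.

- If $|B|\ge2$, remove from $B$ the distinguished atom of $\mu_{B'}$, if there is one. The remaining set has $\rho_B$-mass at least $1/8$ and $\mu_{B'}$-mass at most $2^{-m_2}$.
- If $|B|=1$, then $\mu_B=U$. The set $B'$ has $\rho_{B'}$-mass at least $1/4$ and $\mu_B$-mass at most $2^{-m_2}$.

All pairs therefore have $\mathrm{TV}\ge1/16$, and hence $h^2\ge1/512$.

Take the largest $R\le\varepsilon^{-1/2}$ for which the bound in Step II gives at most $N$ candidates. Then $R^2\asymp\min\{1/\varepsilon,\log N/\log\log N\}$. Dilute by $\varepsilon R^2$ and apply Lemma 1 with $d=\varepsilon R^2/512$.

If no sufficiently large $R$ exists, the claimed bound is $O(\varepsilon)$. A model with one candidate at squared distance $\varepsilon$ from the truth then suffices. ∎

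### A.3 Proof of Theorem 3

**Upper bounds.** Write $\|c\|=n^{-1}\sum_t|c(Z_t)|$, and fix $f$ with $\mathbb E\|c_f-c_s\|\le\varepsilon$. We repeatedly use one consequence of Azuma's inequality. The expected maximum modulus of $N^2$ averages of bounded martingale differences is $O(\sqrt{\log N/n})=O(\varepsilon)$.

The regret of $g$ at time $t$ is at most $\sum_a|c_g-c_s|(V_t,a)$. By overlap, every selection $\hat s\in\mathcal S$ therefore satisfies
$$\mathbb E\,\mathrm{Reg}(\hat s)\le4\,\mathbb E\|c_{\hat s}-c_s\|+O(\varepsilon).$$

*Least squares.* The contrast $\gamma_g=(L-c_g)^2$ gives $\mathbb E\|(c_{\hat s}-c_s)^2\|\le\mathbb E\|(c_f-c_s)^2\|+O(\varepsilon)$. Its regret is $O(\sqrt\varepsilon)$ by Cauchy–Schwarz.

*Threshold loss.* Let $\Theta(z)$ be the set of midpoints between consecutive distinct values of $c_g(z)$, $g\in\mathcal S$. Put
$$\gamma_g(z,y)=\sum_{\tau\in\Theta(z),\ \tau<c_g(z)}\big(\tau-L(z,y)\big).$$
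If $c_g\ne c_f$, one of the midpoints between them is at least $|c_g-c_f|/2$ away from $c_f$. So $\gamma_g-\gamma_f$ has conditional mean at least $|c_g-c_f|/2-N|c_s-c_f|$. Its modulus is at most $N$. The regret is thus $O(N\varepsilon)$.

*Pairwise procedure.* Following Yatracos (1985), minimize
$$D(g)=\max_{f',f''\in\mathcal S}\Big|\frac1n\sum_t\operatorname{sign}(c_{f'}-c_{f''})(Z_t)\,\big[L(Z_t,Y_t)-c_g(Z_t)\big]\Big|.$$
Then $\|c_{\hat s}-c_f\|\le D(\hat s)+D(f)\le2D(f)$, and $\mathbb ED(f)=O(\varepsilon)$.

*Known propensities.* The contrast $\gamma_g=L\,\mathbf 1\{a=\pi_g(v)\}/e(a\mid v)$ is conditionally unbiased for the cost of $\pi_g$. Its expected regret is at most $\mathbb E\,\mathrm{Reg}(f)+O(\varepsilon)=O(\varepsilon)$.

**Lower bound.** By Bertrand's postulate, choose $M=q+1$, with $q$ an odd prime, such that
$$\tfrac12\min\{N,\varepsilon^{-1/2}\}\le M\le\min\{N,\varepsilon^{-1/2}\}.$$
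For $k\in[M]$ and $a\in\{0,1\}$, put
$$\theta_k^a=\frac14+\frac{4k+(-1)^{k+a}}{16M}\in\Big[\frac14,\frac34\Big].$$
The cheaper control alternates with $k$, and the gap between the two controls is $1/(8M)$.

Define a family of laws for $(a,y)$ as follows.

- The edges $k\to k+1$ and $k+1\to k$ have weight $1$. One control has increment $\theta_{k+1}^a-\theta_k^a=1/(8M)$ and is logged with probability $3/4$. The other has increment $3/(8M)$ and is logged with probability $1/4$. On such an edge with source $i$, we draw $y\sim\mathrm{Ber}(\theta_i^a)$.
- The closing edges $1\to M$ and $M\to1$ have weight $3/(8M)$ and a uniform control. On them, $y$ is $\mathrm{Ber}(3/4)$ and $\mathrm{Ber}(1/4)$, respectively.

For each $a$, opposite edges carry equal total mass. The net flow of the outcome $(a,1)$ from $k+1$ to $k$ is $3/(32M)$, and so is the net flow from $1$ to $M$. The family is therefore balanced. The closing edges have total probability at most $M^{-2}$.

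Apply Lemma 2 with the sharply 3-transitive group $\mathrm{PGL}_2(q)$. Candidate $l$ predicts $\mathrm{Ber}(\theta^a_{\sigma(l)})$ in context $\sigma$.

Use these contexts with total probability $\eta=\varepsilon M^2/2\le1/2$. Otherwise use a dummy context, in which $a$ and $y$ are independent fair bits and every candidate is correct. The family remains balanced, and each $p_{ij}$ generates an admissible log.

Fix a contrast. By balance, some edge has $\mathbb E_{p_{ij}}(\gamma_j-\gamma_i)\le0$. Let $S$ be the centred sum of $\gamma_j-\gamma_i$ over $n$ samples from $p_{ij}$.

Every positive atom of $p_{ij}$ has mass at least $3\eta/(256M^3)$. This is at least $1/(16n)$, because $n\ge M^2\log N/\varepsilon$. Hence $\mathbb ES^4\le19(\mathbb ES^2)^2$. If $S$ is not identically zero, Hölder's inequality and Cauchy–Schwarz give
$$\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\le\mathbb E|S|\le2\sqrt{\mathbb ES^2\;\mathbb P(S<0)}.$$
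In either case $\mathbb P(S\le0)\ge1/76$. On this event, some candidate other than $i$ is a minimizer.

On a non-closing edge, $\sigma(j)$ and $\sigma(i)$ have opposite parity. For any other $l\ne i$, the parities of $\sigma(l)$ and $\sigma(i)$ differ with probability $1/2$, since $M$ is even. So each $l\ne i$ incurs regret $1/(8M)$ with probability at least $0.4\eta$ per sample.

By Chernoff's bound, all these candidates have empirical regret at least $\eta/(40M)$, except with probability $Me^{-n\eta/20}\le N^{-5}$. Thus
$$\mathbb E\,\mathrm{Reg}(\hat s)\gtrsim\eta/M\gtrsim\min\{N\varepsilon,\sqrt\varepsilon\}.\qquad∎$$

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 1

We use Feige's (2006) inequality. If $\xi_1,\dots,\xi_n$ are independent and nonnegative with means at most $1$, then $\mathbb P(\sum_t\xi_t<n+1)\ge1/13$.

By balance, there is an edge on which $D=\gamma_j-\gamma_i$ has $\mathbb E_{p_{ij}}D\le0$. Let $o$ minimize $D$, and write $D(o)=-u\le0$. Sample from
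$$\nu\otimes s=(1-\varepsilon/2)p_{ij}+(\varepsilon/2)\delta_o.$$
Joint convexity of $h^2$ gives $\mathbb E\mathcal H^2(s,f_i)\le\varepsilon$.

If $u=0$, then $D=0$ almost surely. Otherwise $D+u$ is nonnegative, with mean at most $(1-\varepsilon/2)u\le un/(n+1)$. In both cases $\sum_tD(Z_t,Y_t)\le0$ with probability at least $1/13$. On that event, choose a minimizer $\hat s\ne f_i$.

Suppose $d\ge48\varepsilon$. Since $\nu\ge\nu_{ij}/2$, Chernoff's bound gives $\min_{l\ne i}\mathcal H^2(f_i,f_l)\ge d/4$, except with probability $Ne^{-nd/16}\le1/256$. Hence $\mathbb E\mathcal H^2(f_i,\hat s)\ge d/56$, and
$$\mathbb E\mathcal H^2(s,\hat s)\ge d/112-\varepsilon.$$
This inequality is trivial when $d<48\varepsilon$. A model with one candidate gives the lower bound $\varepsilon$. Averaging the two bounds gives $d/224$. ∎

### B.2 Proof of Lemma 2

The triples $(\sigma,K,O)$ and $(\sigma,K',O)$ have the same law. So do $(\sigma,I,O)$ and $(\sigma,J,O)$, which is balance. The other claims hold because a uniform element of a 3-transitive group maps each triple of distinct points to a uniform such triple. ∎

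### B.3 A Barrier for Markov Chains

In this subsection and the next, we may take $N$ larger than a universal constant. Put
$$\lambda=\log N,\qquad m=\lfloor\tfrac14\log_2\lambda\rfloor,\qquad T=2^m,\qquad\Lambda=4\lambda/m.$$
Then $\Lambda\asymp\log N/\log\log N$ and $mT^2=O(\Lambda)$.

Let $(K_t)_{t\in\mathbb Z}$ be a stationary irreducible chain on at most $N$ states. Write $W$ for its transition matrix and $W^*$ for its time reversal.

**Lemma 4.** *There are numbers $\ell_{ij}\ge0$ with $\mathbb E\ell_{K_0K_1}\le C\Lambda$ and the following property. For every $v>0$ with $Wv\le4v$ and $W^*v\le4v$, there is a function $b$ such that:*

*(a) $b_i\le\log v_i$. Moreover, $b_i\ge\log u-\Lambda$ whenever $\mathbb P_i(\min_{0\le t\le T}v_{K_t}\ge u)\ge1/2$.*

*(b) $\sum_jW_{ij}e^{(b_j-b_i)/(\Lambda+1)}\le5^{1/(\Lambda+1)}$.*

*(c) $b_j-b_i\le\ell_{ij}$ whenever $W_{ij}>0$.*

It is essential that $\ell$ does not depend on $v$.

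*Proof.* Write $\xi_t=\log v_{K_t}$, and define
$$\Sigma=\sum_{r=0}^{m-1}\min_{0\le t\le2^r}\xi_t,\qquad\Sigma'=\sum_{r=0}^{m-1}\min_{1\le t\le2^r+1}\xi_t,\qquad b_i=\Lambda\log\mathbb E_ie^{\Sigma/(4\lambda)}.$$
Part (a) follows from $\Lambda m=4\lambda$.

For (b), let $\Delta=(\xi_1-\xi_0)_+$. Then $\Sigma'\le\Sigma+m\Delta$, so $\mathbb E_ie^{(b_{K_1}-b_i-\Delta)/\Lambda}\le1$. Also $\mathbb E_ie^\Delta\le5$. Hölder's inequality gives (b).

It remains to prove (c). Call a nonnegative function of $(K_0,K_1)$ a *weight* if it does not depend on $v$.

**Step I: entropy.** Let $\iota(t)\le\lambda$ be the mutual information between $K_0$ and $K_t$. Its decrement
$$d(t)=\iota(t)-\iota(t+1)=I(K_0;K_t\mid K_{t+1})$$
is nonincreasing, by data processing. Hence $\sum_{r\ge0}2^rd(2^r)\le2\lambda$.

Let the time $u$ lie strictly between the times $t$ and $w$. The variational formula for relative entropy gives $\mathbb E_P\log(1+\varphi)\le\mathrm{KL}(P\|Q)+\log(1+\mathbb E_Q\varphi)$. Taking $\varphi=v/v_{K_t}$, we obtain
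$$\mathbb E[(\xi_w-\xi_t)_+\mid K_t,K_u]\le\mathrm{KL}\big(\mathcal L(K_w\mid K_u)\,\big\|\,\mathcal L(K_w\mid K_t)\big)+2|w-t|.\tag{6}$$
The relative entropy does not depend on $v$, and its mean is $\iota(|w-u|)-\iota(|w-t|)$.

We compare both $b_{K_0}$ and $b_{K_1}$ with the past, through
$$A=\sum_{r<m}\mathbb E[\xi_{-2^r}\mid K_0].$$

**Step II: a lower bound on $b_{K_0}$.** Jensen's inequality gives $mb_{K_0}\ge\mathbb E[\Sigma\mid K_0]$. Each $(\xi_{t+1}-\xi_t)_+$ has conditional mean at most $\log5$. Therefore
$$\mathbb E[\Sigma\mid K_0]\ge\sum_{r<m}\mathbb E[\xi_{2^r}\mid K_0]-2T.$$
Apply (6) with $(t,u,w)=(2^r,0,-2^r)$. The means $\iota(2^r)-\iota(2^{r+1})$ telescope. We obtain a weight $\alpha$ with
$$mb_{K_0}\ge A-\alpha,\qquad\mathbb E\alpha\le\lambda+O(mT)=O(\lambda).\tag{7}$$

**Step III: an upper bound on $b_{K_1}$.** Put $P_r=W^{2^r+1}(K_{-2^r},K_1)$. Since $W^kv\le4^kv$,
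$$\xi_1-\xi_{-2^r}\le(2^r+1)\log4-\log P_r\le2\lambda+\log_+\frac1{NP_r}.$$
We have $\mathbb E[1/P_r]\le N$. So the weight $\rho=\sum_{r<m}\mathbb E[\log_+\frac1{NP_r}\mid K_0,K_1]$ has mean at most $m$.

Fix $0\le k\le m$. Bound the first $k$ terms of $\Sigma'$ by $\xi_1$, and pair them with the last $k$ terms of $A$. Pair each remaining term $r+k$ of $\Sigma'$ with term $r$ of $A$. This gives
$$\Sigma'-A-\rho\le2k\lambda+\Xi_k,\qquad\Xi_k=\sum_{r<m-k}\big(\xi_{1+2^{r+k}}-\mathbb E[\xi_{-2^r}\mid K_0]\big)_+.$$

The past and the future are independent given $(K_0,K_1)$. Apply Jensen's inequality, and then (6) with $(t,u,w)=(-2^r,1,1+2^{r+k})$. We get $\mathbb E[\Xi_k\mid K_0,K_1]\le\lambda\zeta_k$ for a weight $\zeta_k$ satisfying
$$\lambda\,\mathbb E\zeta_k\le\sum_r(2^r+1)\,d(2^{r+k})+O(mT)\le C\lambda2^{-k}.$$
The last step uses $2^kmT\le mT^2=O(\lambda)$.

By Markov's inequality, $\Sigma'-A-\rho$ exceeds $2(k+1)\lambda$ with conditional probability at most $\zeta_k$. It never exceeds $2m\lambda$, since $\Xi_m=0$. Thus
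$$\mathbb E\big[e^{(\Sigma'-A-\rho)/(4\lambda)}\mid K_0,K_1\big]\le\zeta:=e^{1/2}+\sum_{k<m}e^{(k+2)/2}\zeta_k.$$
Since $\sqrt e<2$, we have $\mathbb E\zeta\le C$. The displayed bound says that $mb_{K_1}\le A+\rho+4\lambda\log\zeta$.

Together with (7), this proves (c) with $\ell=(\alpha+\rho+4\lambda\log\zeta)/m$. ∎

### B.4 Proof of Proposition 3

Write $Y$ for the observation, and put $W_{ij}=\mathbb P(J=j\mid I=i)$. The law of $I$ is stationary for $W$. By conditioning on a closed class, we may assume that $W$ is irreducible.

The law of $Y$ given $I=i$ is $\sum_jW_{ij}p_{ij}$. By convexity, it is within $\delta$ of $f_i$ in $h^2$. At the cost of constant factors, we may therefore assume that it equals $f_i$. Discard the points $y$ of probability zero, and put $D=\mathbb Eh^2(f_I,f_J)$.

For each $y$, regard $f_i(y)$ as a function of $i$, and set
$$v=\sum_{k\ge0}2^{-k-1}\bar W^kf,\qquad\bar W=(W+W^*)/2.$$
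Then $v>0$, $v\ge f/2$ and $\bar Wv\le2v$. So Lemma 4 applies and gives a barrier $b$ for each $y$. Let $g_i$ be the point of $[e^{b_i-2\Lambda},e^{b_i+2\Lambda}]$ nearest to $f_i$. We suppress $y$ from the notation.

**Step I: clipping adds little mass.** By (a), $(g-f)_+\le(e^{-2\Lambda}v-f)_+$. For $\theta\le1/4$ we have $(\theta u'-u)_+\le4\theta(\sqrt{u'}-\sqrt u)^2$. By the triangle inequality, the endpoints of a stationary $k$-step $\bar W$-walk are at mean squared Hellinger distance at most $k^2D$. Convexity now gives
$$\mathbb E\sum_y(g_I-f_I)_+\le8e^{-2\Lambda}\sum_k2^{-k-1}k^2D=24e^{-2\Lambda}D.\tag{8}$$

**Step II: clipping removes little mass.** Put $\kappa=\Lambda/(2T)$. Say that a step $i\to j$ *crashes* at $y$ if $f_j<e^{-\kappa}f_i$.

A $T$-step path from $i$ with no crash keeps $v\ge e^{-\Lambda/2}f_i/2\ge e^{-\Lambda}f_i$. So if $f_i>g_i$, part (a) shows that such a path crashes with probability at least $1/2$. Hence
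$$\mathbb E\sum_y(f_I-g_I)_+\le2P(\text{a crash at }Y\text{ within }T\text{ steps}).$$
Here $P$ draws $K_0$ from the stationary law, then $Y\sim f_{K_0}$, and then runs $W$.

Let $Q$ instead use the transitions $W_{ij}p_{ij}(Y)/f_i(Y)$. By balance, each $(K_{t-1},K_t,Y)$ has the law of $(I,J,Y)$ under $Q$.

Consider the hybrid laws that use $Q$ for the first $t$ steps and $W$ afterwards. Consecutive hybrids are at squared distance $\mathbb Eh^2(p_{IJ},f_I)\le\delta$. Thus $h^2(P,Q)\le T^2\delta$, and every event $F$ satisfies $P(F)\le2Q(F)+4T^2\delta$.

We have $p_{ij}\le f_i/W_{ij}$. Balance and (3) therefore give
$$\mathbb E\,\mathrm{KL}(p_{IJ}\|f_J)=\mathbb E\,\mathrm{KL}(p_{IJ}\|f_I)\le C\delta\,\mathbb E\Big[1+\log\frac1{W_{IJ}}\Big]\le C\delta\lambda.$$
At a crash, one of two cases holds:

- If $p_{ij}<f_i/4$, then $p_{ij}\le(\sqrt{p_{ij}}-\sqrt{f_i})^2$.
- Otherwise $p_{ij}\ge e^\kappa f_j/4$, and so $p_{ij}\le2\psi(p_{ij},f_j)/\kappa$.

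Each step therefore crashes with $Q$-probability at most $2\delta+C\delta\lambda/\kappa=O(mT\delta)$. Consequently
$$\mathbb E\sum_y(f_I-g_I)_+=O(mT^2\delta)=O(\Lambda\delta).\tag{9}$$

**Step III: balance for the clipped likelihood.** For $p,u,\ell\ge0$, $\tau>0$ and $x\le\ell$, we claim that
$$px\le\tau u(e^{x/\tau}-1)+C(\tau+\ell)(\sqrt p-\sqrt u)^2.\tag{10}$$
If $p\le4u$, the supremum over $x$ of $px-\tau u(e^{x/\tau}-1)$ is $\tau\psi(p,u)$, and (3) applies. If $p>4u$, the same expression is at most $p(\ell+\tau)$, and $p\le4(\sqrt p-\sqrt u)^2$. This proves (10).

Put $x_{ij}=\log(g_j/g_i)$. By (c), $x_{ij}\le\ell_{ij}+4\Lambda$. Apply (10) with $p=p_{ij}$ and $u=f_i$, once for $\tau=2$ and once for $\tau=\Lambda+1$. Average the two inequalities with weights $(f_i\wedge g_i)/f_i$ and $(f_i-g_i)_+/f_i$. With $\tau=\Lambda+1$, the result is
$$\begin{aligned}p_{ij}x_{ij}\le{}&2\sqrt{g_ig_j}-2g_i+2(g_i-f_i)_+\\&+\tau(f_i-g_i)_+(e^{x_{ij}/\tau}-1)\\&+C(\Lambda+\ell_{ij})(\sqrt{p_{ij}}-\sqrt{f_i})^2.\end{aligned}$$
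This also holds when $f_i=0$, since then $p_{ij}=0$.

Now sum over $y$ and average over $(I,J)$.

- The left side vanishes by balance.
- The terms $2\sqrt{g_ig_j}-2g_i$ give $-\mathbb E\|\sqrt{g_I}-\sqrt{g_J}\|_2^2$, since $I$ and $J$ have the same law.
- When $f_i>g_i$, we have $x_{ij}\le b_j-b_i$. By (b) and $\tau(5^{1/\tau}-1)\le4$, the second line gives at most $4\,\mathbb E\sum_y(f_I-g_I)_+$.
- The third line gives $O(\Lambda\delta)$. This uses the bound $\delta$ on every edge and the fact that $\ell_{ij}$ does not depend on $y$.

Therefore
$$\mathbb E\|\sqrt{g_I}-\sqrt{g_J}\|_2^2\le4\,\mathbb E\|f_I-g_I\|_1+C\Lambda\delta.$$
The triangle inequality, together with (8) and (9), gives
$$2D\le3\,\mathbb E\|\sqrt{g_I}-\sqrt{g_J}\|_2^2+6\,\mathbb E\|f_I-g_I\|_1\le432e^{-2\Lambda}D+C\Lambda\delta.$$
For large $N$ the first term on the right is at most $D$. Hence $D\le C\Lambda\delta$. ∎
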